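# Correlation that the Bayesian heuristic is right to neglect

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bayesian heuristic of Levy and Razin multiplies posteriors and divides out the prior. It agrees with Bayes rule when signals come from conditionally independent experiments, even if the experiments are drawn at random. We ask how far this condition is from being necessary, for $n$ individuals, $m$ states and finitely many posteriors, all with full support. We characterize the information structures under which the heuristic is exactly Bayesian in every subgroup. In any given state, their relative entropy from the nearest mixture of conditionally independent structures with the same marginals is at most $n\ln m-\ln(1+n(m-1))$. We construct examples showing that this constant is sharp for all $n,m\ge2$. With enough states, the difference can decide whether two individuals learn the truth. With a fixed state space and prior, and posteriors close to the prior, it has almost no effect on payoffs, whatever the size of the group.

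## 1 Introduction

This paper studies the limits of the rational foundation for a rule of communication in groups. In Levy and Razin's *A simple Bayesian heuristic for social learning and groupthink* (henceforth LR), individuals with a common prior $h$ announce their posteriors $s_1,\dots,s_n$ and adopt the belief proportional to $\prod_i s_i(\omega)/h(\omega)^{n-1}$. Proposition 1 in LR shows that this is Bayes rule when signals are conditionally independent (see also Sobel 2014). Individuals need not know each other's experiments. The result therefore also covers the case in which nature draws the experiments at random, independently of the state but with any correlation across individuals. We call such a structure a *mixture*.

Suppose that the heuristic gives the correct posterior in every subgroup, after every realization. We then call the information structure *exact*. Must an exact structure be a mixture? If not, how much correlation can it contain that no mixture explains? Throughout, states and posteriors are finite in number, and posteriors have full support.

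We first characterize exact structures. With two states, two individuals and four posteriors each, there is an exact structure which is not a mixture. With two states and three posteriors each there is none.

Our main result determines the largest possible gap. Fix a state, and measure the distance from the nearest mixture with the same marginals by relative entropy. The supremum over exact structures is
$$D(n,m)=\ln\frac{m^n}{1+n(m-1)}.$$
This is the logarithm of the sphere-packing bound for codes that correct one error. It does not depend on the number of posteriors, and it grows linearly in the size of the group.

We then turn to group decisions. With a large state space, a pair may almost never identify the state under an exact structure, although it almost always would under every mixture with the same marginals. The reverse can also happen. On the other hand, for a fixed state space and prior, if every posterior is close to the prior then some mixture nearly reproduces the group's payoff in all decision problems, uniformly in $n$.

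LR relax independence by bounding the pointwise mutual information (PMI), which bounds the error of the heuristic. Levy and Razin (2022) develop this approach, and Levy and Razin (2018) study the heuristic in networks. Arieli et al (2021) and de Oliveira et al (2021) allow arbitrary correlation. Here we instead require the error to be zero and ask what this implies about correlation. It is known that a dependence factor common to all states cancels from Bayes rule (Hand and Yu 2001, Zhang 2004), and that for binary evidence, modular updating forces conditional independence (Heckerman 1986). These are the closest earlier results of which we are aware. They do not compare exact structures with mixtures.

Our characterization shows that exact structures are related to mixtures as non-signalling correlations are related to local hidden variables in physics.¹ We borrow from that literature. Example 1 is a reweighted Popescu–Rohrlich (1994) box, and Section 3 uses the game of Buhrman and Massar (2005) and Bavarian and Shor (2015). Relative entropy is the measure of nonlocality used by van Dam et al (2005). Namioka and Phelps (1969) and Aubrun et al (2021) study when a gap of this kind exists for general convex sets. Its size has been bounded for games, in which a referee fixes the distribution of questions (see Palazuelos and Vidick 2016). Our upper bound has to cover arbitrary sets of posteriors, where nothing plays the role of a fixed distribution of questions.

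---
¹ Non-signalling is known in game theory as belief invariance (Forges 2006).

## 2 The Model

There is a group $N=\{1,\dots,n\}$, $n\ge2$, and a set $\Omega$ of $m\ge2$ states with a full-support prior $h$. We identify each signal with the posterior it induces. Individual $i$ thus has a finite set $S_i$ of full-support distributions on $\Omega$. An *information structure* is a distribution $P$ of the state and the profile $s=(s_1,\dots,s_n)$ such that $P(\omega)=h(\omega)$ and $P(\omega|s_i)=s_i(\omega)$. Write
$$L(s_i,\omega)=s_i(\omega)/h(\omega).$$
The structure is *exact* if, for every $J\subseteq N$ and every $s_J$ of positive probability,
$$P(\omega|s_J)\propto h(\omega)\prod_{i\in J}L(s_i,\omega).$$

Following Kamenica and Gentzkow (2011), a distribution $\mu$ on $S_i$ is *plausible* if its mean is $h$. It corresponds to the experiment that sends $s_i$ with probability $\mu(s_i)L(s_i,\omega)$ in state $\omega$. The plausible distributions form a polytope $K_i$, defined by nonnegativity and $m$ linear equations. Each vertex of $K_i$ therefore has at most $m$ points in its support.

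A structure $Q$ is a *mixture* if, for some random profile $(\mu_1,\dots,\mu_n)$ of plausible distributions whose law does not depend on $\omega$,
$$Q(s|\omega)=E\prod_i\mu_i(s_i)L(s_i,\omega).$$
Let $\mathcal M(P)$ be the set of mixtures in which each $s_i$ has the same distribution as under $P$. It contains the conditionally independent structure with these marginals.

### 2.1 When is the heuristic exact?

Call a distribution $\nu$ on profiles *fair* if $E_\nu[s_i|s_{-i}]=h$ for all $i$.

**Proposition 1:** *The exact structures are those of the form*
$$P(s|\omega)=\nu(s)\prod_{i\in N}L(s_i,\omega)\tag{1}$$
*with $\nu$ fair. Under $P$ and under $\nu$, each $s_i$ has the same distribution.*

**Proof:** If the heuristic is correct for $N$, then (1) holds for some $\nu\ge0$. If it is also correct for $N\setminus\{i\}$, then
$$\frac{P(s_{-i}|\omega)}{\prod_{j\ne i}L(s_j,\omega)}=\sum_{s_i}\nu(s)L(s_i,\omega)$$
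does not depend on $\omega$. Averaging over $\omega$ with weights $h$ shows that the common value is $\sum_{s_i}\nu(s)$. This is the fairness equation for $i$.

The fairness equations pass to the marginals of $\nu$. We can therefore sum out individuals one at a time in (1), and get $P(s_J|\omega)=\nu(s_J)\prod_{i\in J}L(s_i,\omega)$ for every $J$. The case $J=\emptyset$ shows that $\nu$ has mass one if and only if $P(\cdot|\omega)$ does. The other cases show that every fair $\nu$ defines an exact structure with the stated marginals. ∎

The distribution $\nu$ is determined by $P$. The structure is a mixture precisely when $\nu$ is an average of products of plausible distributions. Every such average is fair, but the converse fails.

**Example 1: The binary model.** Let the two states be equally likely, and describe a posterior by the probability of state 1. Let $17\nu$ be given by the table:

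| $s_1\backslash s_2$ | 0.9 | 0.7 | 0.3 | 0.1 |
|---|---|---|---|---|
| **0.9** | 1 | 0 | 2 | 0 |
| **0.7** | 0 | 4 | 0 | 2 |
| **0.3** | 2 | 0 | 0 | 2 |
| **0.1** | 0 | 2 | 2 | 0 |

Every row and every column has mean one half, so (1) is exact. A plausible distribution uses at least two posteriors, and the table has no positive $2\times2$ submatrix. Hence no product of plausible distributions fits inside the support of $\nu$, and the structure is not a mixture.

Four posteriors are needed for this. Let $d_i$ be $|S_i|$ minus the dimension of the linear span of $S_i$.

**Proposition 2:** *Let $P$ be exact. If $d_i=0$ for all but at most one individual, $P$ is conditionally independent. If $d_i\le1$ for all but at most one individual, $P$ is a mixture.*

**Proof:** Let the exceptional individual be $n$. As $\dim K_1\le d_1\le1$, the polytope $K_1$ has one or two vertices $\mu^a$, and they are linearly independent. Since $\nu(\cdot|s_{-1})\in K_1$, we can write $\nu(s)=\sum_a\mu^a(s_1)\nu^a(s_{-1})$ with $\nu^a\ge0$. For $j\ne1$ we have $\sum_{s_j}\nu(s)(s_j-h)=0$, and by linear independence each $\nu^a$ satisfies the same equation. Repeating this for individuals $2,\dots,n-1$ expresses $\nu$ as an average of products of plausible distributions. If $d_i=0$ for all $i<n$, the average has a single term. ∎

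### 2.2 How far can independence be relaxed?

Let $KL(p\|p')=\sum_sp(s)\ln(p(s)/p'(s))$. If $Q$ is the conditionally independent structure in $\mathcal M(P)$, then $KL(P(\cdot|\omega)\|Q(\cdot|\omega))$ is the expected PMI in state $\omega$. This is unbounded even when $P$ is a mixture.² We therefore compare $P$ with the best $Q\in\mathcal M(P)$, which isolates the correlation that Proposition 1 in LR does not cover. Put
$$B=1+n(m-1),\qquad D=n\ln m-\ln B.$$

**Theorem 1:** *Fix $n$, $\Omega$ and $h$.*

*(i) For every exact $P$ and every state $\omega$, there is $Q\in\mathcal M(P)$ with $KL(P(\cdot|\omega)\|Q(\cdot|\omega))\le D$.*

*(ii) For every $\varepsilon>0$ there is an exact $P$ such that, for all $Q\in\mathcal M(P)$ and all $\omega$, the profiles that are possible under $P$ have probability at most $e^{-D+\varepsilon}$ under $Q(\cdot|\omega)$. In particular, $KL(P(\cdot|\omega)\|Q(\cdot|\omega))\ge D-\varepsilon$.*

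The mixture in (i) may depend on $\omega$. Averaging the $m$ mixtures gives a single one that is within $D+\ln m$ in every state.

**Example 2: Two states.** Here $e^{-D}=(n+1)/2^n$. For a pair the bound is $\ln(4/3)$. For ten individuals, there is an exact structure whose whole support has probability below $0.011$ under every mixture with the same marginals. Every subgroup of the ten still obtains the correct posterior by treating its signals as independent.

**Proof of Theorem 1:** We begin with (i). Let $H$ denote entropy. Let $W(a,b)=1$ if $a=b$, and $W(a,b)=n$ otherwise.

*Claim 1: For every $\xi\in\mathbb R_+^m$,*
$$\Psi(\xi):=\sum_{a,b}W(a,b)(\xi_a\xi_b)^{(n+1)/2}\ \ge\ e^{-D}\Big(\sum_a\xi_a\Big)^{n+1}.$$

Proof: Put $k=n+1$, and let $U$ be a sum of $k$ independent uniform signs. For $j\ge1$ we have $EU^{2j}\le k^{2j-2}EU^2=k^{2j-1}$. Comparing power series,
$$(\cosh t)^k=E\cosh(tU)\le1+\frac{\cosh(kt)-1}{k}.$$
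Substituting $e^{2t}=\xi_1/\xi_2$ gives³
$$\xi_1^k+\xi_2^k+2n(\xi_1\xi_2)^{k/2}\ge2k\Big(\frac{\xi_1+\xi_2}2\Big)^k,\tag{2}$$
and this extends to zero coordinates by continuity.

Now replace two coordinates of $\xi$ by their average. By (2), the sum of the terms of $\Psi$ that involve only these coordinates does not increase. By convexity of $x^{k/2}$, neither does the sum of the terms that pair them with other coordinates.

Among the minimizers of $\Psi$ with a given sum of coordinates, take one with the least $\sum_a\xi_a^2$. By the previous paragraph its coordinates are all equal. At that point $\Psi=mB(\sum_a\xi_a/m)^{n+1}$, which is the stated bound. □

*Claim 2: For every distribution $\mu$ with at most $m$ support points, there is a Markov kernel $R$ on its support which preserves $\mu$ and satisfies*
$$\sum_{a,b}\mu(a)R(a,b)\ln\frac{W(a,b)}{R(a,b)}\ \ge\ nH(\mu)-D.$$

Proof: Minimize $\frac12\sum_{a,b}W(a,b)f_af_b-\sum_a\mu(a)\ln f_a$ over positive vectors $f$ on the support. The objective tends to infinity when a coordinate tends to zero or infinity, so a minimizer exists. Its first order condition is $\sum_bW(a,b)f_af_b=\mu(a)$. Thus
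$$R(a,b)=W(a,b)f_af_b/\mu(a)$$
is a Markov kernel, and it preserves $\mu$ because $W$ is symmetric. The left side of the claim equals $-H(\mu)-2\sum_a\mu(a)\ln f_a$.

Let $\xi_a=f_a^{2/(n+1)}$, adding zero coordinates if needed. Then $\Psi(\xi)=1$. Claim 1 and Jensen's inequality give
$$D\ge(n+1)\ln\sum_a\xi_a\ge(n+1)\sum_a\mu(a)\ln\frac{\xi_a}{\mu(a)}=(n+1)H(\mu)+2\sum_a\mu(a)\ln f_a.$$
Rearranging proves the claim. □

We now construct $Q$. Fix $\omega$ and let $p=P(\cdot|\omega)$. For a plausible $\mu$ write $\hat\mu(s_i)=\mu(s_i)L(s_i,\omega)$, which is a probability distribution. By fairness, $\nu(\cdot|s_{-i})$ is an average of vertices $\mu$ of $K_i$, with some weights $\lambda_i(\mu|s_{-i})$. By (1),
$$p(s_i|s_{-i})=\sum_\mu\lambda_i(\mu|s_{-i})\hat\mu(s_i).$$

Draw $s$ from $p$. Given $s$, draw $\mu_1,\dots,\mu_n$ independently, with
$$\Pr(\mu_i=\mu\,|\,s)=\lambda_i(\mu|s_{-i})\hat\mu(s_i)/p(s_i|s_{-i}).$$
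Then, for each $i$,
$$\text{conditional on }(s_{-i},\mu_i),\ s_i\text{ has distribution }\hat\mu_i.\tag{3}$$
Let $Q$ be the mixture defined by the law of $(\mu_1,\dots,\mu_n)$. By (3), $E\hat\mu_i(\cdot)$ is the $i$th marginal of $p$. Dividing by $L(\cdot,\omega)>0$ shows that $E\mu_i$ is the $i$th marginal of $\nu$. Hence $Q\in\mathcal M(P)$.

Let $R_i$ be the kernel of Claim 2 for $\hat\mu_i$. Form a new profile $s'$ by choosing an individual $i$ uniformly at random and replacing $s_i$ by a draw from $R_i(s_i,\cdot)$. As $R_i$ preserves $\hat\mu_i$, (3) has two consequences. First, $s'$ has distribution $p$. Second, for each $j$, conditional on $\mu_j$ the coordinate $s'_j$ has distribution $\hat\mu_j$.

Let $\rho$ be the distribution of $s'$ conditional on $(s,\mu_1,\dots,\mu_n)$. We have $p=E\rho$ and $Q(\cdot|\omega)=E\prod_j\hat\mu_j$. By joint convexity of relative entropy,
$$KL(p\|Q(\cdot|\omega))\le E\,KL\Big(\rho\,\Big\|\prod_j\hat\mu_j\Big)=\sum_jEH(\hat\mu_j)-EH(\rho).\tag{4}$$

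The distribution $\rho$ puts mass $\frac1n\sum_iR_i(s_i,s_i)$ on $s$. For each $i$ and each $b\ne s_i$, it puts mass $\frac1nR_i(s_i,b)$ on $(b,s_{-i})$, and all these profiles are distinct. Applying concavity of $-x\ln x$ to the mass at $s$,
$$H(\rho)\ge\frac1n\sum_i\sum_bR_i(s_i,b)\ln\frac{W(s_i,b)}{R_i(s_i,b)}.$$
Taking expectations and using (3) and Claim 2, we get $EH(\rho)\ge\sum_iEH(\hat\mu_i)-D$. Together with (4), this proves (i).

For (ii), take a prime $q>2^{m^n}$. Call a function from $\Omega^n$ to the field $\mathbb F_q$ *additive* if it has the form $\sum_ia_i(x_i)$.

*Claim 3: Some $\varphi:\Omega^n\to\mathbb F_q$ agrees with each additive function at no more than $B$ points.*

Proof: The additive functions form a vector space of dimension $B$. A uniformly random $\varphi$ agrees with a given function on a given set of $B+1$ points with probability $q^{-B-1}$. The probability that the claim fails for $\varphi$ is therefore at most $q^B2^{m^n}q^{-B-1}<1$. □

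Let $e_x$ be the point mass at $x\in\Omega$, and let $\bar e$ be the uniform distribution. For small $\theta>0$, choose distinct numbers $\theta_a\in[\theta,\theta(1+\theta)]$, $a\in\mathbb F_q$. Give each individual the posteriors
$$h+\theta_a(e_x-\bar e),\qquad x\in\Omega,\ a\in\mathbb F_q.$$
These are distinct and have full support. We call $x$ the direction and $a$ the label. A distribution $\mu$ is plausible if and only if $\sum_a\theta_a\mu(x,a)$ is the same for all $x$. Define
$$\nu\big((x_i,a_i)_{i\in N}\big)\propto\mathbf 1\Big[\sum_ia_i=\varphi(x_1,\dots,x_n)\Big]\prod_i\theta_{a_i}^{-1}.$$
Given the posteriors of the others, each direction $x_i$ comes with exactly one label $a_i$, and has weight proportional to $1/\theta_{a_i}$. So $\nu$ is fair and defines an exact structure $P$.

Every plausible distribution gives each direction positive probability, and at most $(1+\theta)/m$. Moreover, $L\to1$ uniformly as $\theta\to0$. Hence, in any state, any experiment with these posteriors sends each direction with probability at most $(1+\gamma)/m$, where $\gamma\to0$ as $\theta\to0$.

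Fix a state and $n$ independent experiments. We can generate their signals by first drawing a label $a_i(x)$ for every $i$ and $x$, from its conditional distribution, and then drawing the directions independently of these labels. By Claim 3, at most $B$ profiles of directions lead to the support of $\nu$. The support therefore has probability at most $B(1+\gamma)^n/m^n$. This bound passes to mixtures, and is at most $e^{-D+\varepsilon}$ for small $\theta$. The bound on relative entropy follows by Jensen's inequality. ∎

---
² Draw uniformly one of $k$ experiments with disjoint sets of posteriors, and let two individuals run it independently. The PMI is $\ln k$ in each state.

³ Inequality (2) is a case of the two-point reverse hypercontractive inequality of Borell (1982).

## 3 Application I: Groupthink without mistakes

In LR, groupthink arises when the members of a group share their information without knowing it, and so become too confident. Under an exact structure the group's confidence is always justified. Its members may nevertheless duplicate each other's information far more than any mixture would allow. They may also complement each other far more.

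Define the *accuracy* of a structure as the probability that the group guesses the state correctly when it chooses a mode of its posterior.

**Theorem 2:** *Let $n=2$ and $\varepsilon>0$. For each of the following statements there are a finite state space with a uniform prior and an exact structure $P$ for which it holds.*

*(i) The accuracy of $P$ is at most $\varepsilon$, and that of every $Q\in\mathcal M(P)$ is at least $1-\varepsilon$.*

*(ii) The accuracy of $P$ is at least $1-\varepsilon$, and that of every $Q\in\mathcal M(P)$ is at most $\varepsilon$.*

**Proof:** We first allow posteriors with zeros, and remove the zeros at the end. The fact that a fair $\nu$ defines an exact structure does not use full support.

Let $q$ be a large prime. A state is a triple $(x,y,g)$, where $x,y\in\mathbb F_q$ and $g:\mathbb F_q\to\mathbb F_q$. For (i), $g$ ranges over the affine functions. For (ii), it ranges over all functions. Let $w(j)=g(j+xy)$. In both cases $x$, $y$ and $w$ are independent, and the values of $g$ are uniform and pairwise independent.

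Individual 1 observes $x$, a label $a\in\mathbb F_q$ and the datum $g(a)$. Individual 2 observes $y$, a label $b\in\mathbb F_q$ and a datum, which is $w(b)$ in (i) and the restriction of $w$ to $\mathbb F_q\setminus\{b\}$ in (ii). Each posterior is uniform on the states consistent with the observation. Distinct observations give distinct posteriors.

Let $\nu$ be uniform on the pairs of observations that satisfy
$$a-b=xy,\tag{5}$$
with no restriction on the two data. Given the observation of individual 2, the value $x$ and the datum of individual 1 are jointly uniform, and (5) determines $a$. The corresponding sets of states partition $\Omega$ into equal cells, so the average posterior of individual 1 is the prior. The same argument applies to individual 2. Thus $\nu$ is fair.

Under the resulting $P$, equation (5) always holds. In (i) both individuals see the same value of $g$, and the accuracy is $1/q$. In (ii) individual 1 sees the one value that individual 2 lacks, and the accuracy is one.

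Now take independent experiments with plausible distributions $\mu_1,\mu_2$. Plausibility requires $\sum_a\mu_1(x,a,g(a))$ to be constant in $g$. For uniform $g$ the terms of this sum are pairwise independent, so each has zero variance. Hence the distribution of the label $a$ given the state depends only on $x$. The distribution of $b$ given the state depends only on $(y,w)$.

Conditioning on $w$ and on the randomization in the experiments, the probability of (5) is at most the maximum, over functions $a(\cdot)$ and $b(\cdot)$, of the fraction of pairs with $a(x)-b(y)=xy$. Two distinct values $x,x'$ can both solve this equation for at most one $y$. So if $r_y$ is the number of solutions for a given $y$, then $\sum_yr_y(r_y-1)\le q(q-1)$. By convexity the mean of $r_y$ is at most $1+\sqrt q$. Thus (5) has probability at most $(1+\sqrt q)/q$ under independent experiments, and hence under every mixture.

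When (5) fails in case (i), the pair sees an affine function at two known, distinct points and learns the state. When it fails in case (ii), neither individual sees $g(b+xy)$, and the group's posterior is uniform on $q$ states. For large $q$ this gives both statements with strict inequalities.

Finally, replace each posterior $s_i$ by $(1-\theta)s_i+\theta h$. The new posteriors have full support, and the plausible and fair distributions are unchanged. The accuracy of any structure of the form (1) is $\sum_s\nu(s)\max_\omega h(\omega)\prod_iL(s_i,\omega)$. This is continuous in $\theta$, uniformly in $\nu$, so the inequalities survive for small $\theta>0$. ∎

Thus an observer who knows each individual's information, and knows that the heuristic is correct, may still be unable to tell whether the group will learn the state.

## 4 Application II: Large groups with weak signals

The individuals in Theorem 2 are each well informed. We now consider groups of any size in which every member knows little, although the group may know a great deal. A *decision problem* is a finite set of actions with state-dependent payoffs in $[0,1]$. Its *value* under $P$ is the expected payoff of a group that acts optimally on its posterior.

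**Theorem 3:** *Fix $\Omega$, $h$ and $\varepsilon>0$. There is $\delta>0$ with the following property. For every $n$ and every exact $P$ such that $|L(s_i,\omega)-1|\le\delta$ for all $i$, $s_i$ and $\omega$, there is $Q\in\mathcal M(P)$ under which the value of every decision problem is within $\varepsilon$ of its value under $P$.*

**Proof:** Assume $\delta\le1/2$. Draw $s$ from $\nu$ and set $\mu_i=\nu(\cdot|s_1,\dots,s_{i-1})$. Each $\mu_i$ is plausible, and its expectation is the $i$th marginal of $\nu$. This defines $Q\in\mathcal M(P)$.⁴ Let $\nu'$ be the fair distribution associated with $Q$.

We compare the two structures through their Hellinger transforms (see Le Cam 1986). For a probability vector $\alpha$ on $\Omega$, let
$$A_i=\sum_\omega\alpha_\omega L(s_i,\omega),\qquad G_i=\prod_\omega L(s_i,\omega)^{\alpha_\omega},\qquad Y_i=G_i/A_i,$$
and let $\Phi_P(\alpha)=E_\nu\prod_iG_i$. Fairness gives $E_\nu[A_i|s_{-i}]=1$.

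We have $1-\delta^2\le Y_i\le1$. The upper bound is the inequality of arithmetic and geometric means. For the lower bound, $|L-1|\le\delta$ implies $L+(1-\delta^2)/L\le2$. Averaging with weights $\alpha$ gives $A_i+(1-\delta^2)/G_i\le2$, so the product of these two terms is at most one.

*Claim 4: $|\Phi_P(\alpha)-E_\nu\prod_iY_i|\le2\delta$, and likewise for $Q$ and $\nu'$.*

Proof: For $\tau\in[0,1]$ let $A_i^\tau=1+\tau(A_i-1)\ge1/2$. By fairness, $E_\nu\prod_iA_i^\tau=1$. The two quantities in the claim are the values of $E_\nu\prod_iA_i^\tau Y_i$ at $\tau=1$ and $\tau=0$. The derivative in $\tau$ is
$$\sum_jE_\nu\Big[(A_j-1)Y_j\prod_{i\ne j}A_i^\tau Y_i\Big].$$
By fairness we may replace the factor $Y_j$ by $Y_j-1$. Since $|A_j-1|\le2\delta A_j^\tau$, the derivative is bounded in absolute value by
$$2\delta\,E_\nu\Big[\Big(\prod_iA_i^\tau\Big)\sum_j(1-Y_j)\prod_{i\ne j}Y_i\Big].$$
The inner sum is the probability of exactly one failure in independent trials with success probabilities $Y_i$, so it is at most one. Only fairness was used, so the argument also applies to $\nu'$. □

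*Claim 5: $|E_\nu\prod_iY_i-E_{\nu'}\prod_iY_i|\le\delta$.*

Proof: Let $y_i=E_\nu[Y_i|s_1,\dots,s_{i-1}]$, so that $E_{\nu'}\prod_iY_i=E_\nu\prod_iy_i$. Let $Z_j=\prod_{i\le j}Y_i-\prod_{i\le j}y_i$. Then $Z_0=0$ and
$$Z_j=y_jZ_{j-1}+(Y_j-y_j)\prod_{i<j}Y_i.$$
The two terms on the right are orthogonal. The conditional variance of $Y_j$ is at most the conditional mean of $(1-Y_j)^2$, and $(1-Y_j)^2\le\delta^2(1-Y_j)$. Therefore
$$E_\nu Z_j^2\le E_\nu Z_{j-1}^2+\delta^2E_\nu\Big[(1-Y_j)\prod_{i<j}Y_i\Big].$$
The last terms telescope, and so $E_\nu Z_n^2\le\delta^2$. □

The two claims give $|\Phi_P(\alpha)-\Phi_Q(\alpha)|\le5\delta$ for all $\alpha$ and all $n$. Let $F_P$ be the distribution of the group's posterior $\eta$ under $P$. By Bayes rule,
$$\Phi_P(\alpha)=\int\prod_{\omega:\,\alpha_\omega>0}\big(\eta(\omega)/h(\omega)\big)^{\alpha_\omega}\,dF_P(\eta).\tag{6}$$

The integrands in (6) are continuous on the simplex, and their integrals determine the distribution. To see this, first take $\alpha$ with full support and fix a state $\omega_0$. The integrand then vanishes on the boundary. The integral is the Laplace transform, on an open set, of the log-likelihood ratios against $\omega_0$ under the finite measure $(\eta(\omega_0)/h(\omega_0))\,dF_P$ restricted to the interior. This determines $F_P$ on the interior. Subtracting this part, the same argument applies to the faces, in decreasing order of dimension.

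Suppose that the theorem fails for some $\varepsilon$. Then there is a sequence of pairs $(P,Q)$ as above, with $\delta\to0$, whose values differ by more than $\varepsilon$ in some decision problem. Along a subsequence, $F_P$ and $F_Q$ converge weakly. The limits have the same integrals (6), and so are equal. The optimal payoff in any decision problem is a 1-Lipschitz function of $\eta$ in the $\ell^1$ norm. On the simplex, weak convergence is uniform over such functions, which is a contradiction. ∎

We can now compare the three theorems. The structures that approach the bound in Theorem 1 have posteriors close to the prior. For large $n$, an observer who sees the individual posteriors can easily distinguish them from every mixture with the same marginals. By Theorem 3, the group's payoffs are nevertheless almost those of such a mixture. A gap in payoffs like the one in Theorem 2 requires, for a given state space and prior, that some individual can receive a signal which is not weak.

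Two questions remain. We do not know whether a single mixture can attain the bound $D$ in all states at once, without the additional $\ln m$. Nor do we know how many states are needed to produce a given gap in accuracy.

---
⁴ This is the decoupled tangent sequence of martingale theory (Kwapień and Woyczyński 1992).

## References

Arieli, I., Y. Babichenko, F. Sandomirskiy and O. Tamuz (2021), "Feasible joint posterior beliefs," *Journal of Political Economy* 129.

Aubrun, G., L. Lami, C. Palazuelos and M. Plávala (2021), "Entangleability of cones," *Geometric and Functional Analysis* 31.

Bavarian, M. and P. Shor (2015), "Information causality, Szemerédi–Trotter and algebraic variants of CHSH," *Proceedings of ITCS*.

Borell, C. (1982), "Positivity improving operators and hypercontractivity," *Mathematische Zeitschrift* 180.

Buhrman, H. and S. Massar (2005), "Causality and Tsirelson's bounds," *Physical Review A* 72.

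van Dam, W., R. Gill and P. Grünwald (2005), "The statistical strength of nonlocality proofs," *IEEE Transactions on Information Theory* 51.

Forges, F. (2006), "Correlated equilibrium in games with incomplete information revisited," *Theory and Decision* 61.

Hand, D. and K. Yu (2001), "Idiot's Bayes: not so stupid after all?," *International Statistical Review* 69.

Heckerman, D. (1986), "Probabilistic interpretations for MYCIN's certainty factors," in *Uncertainty in Artificial Intelligence*, North-Holland.

Kamenica, E. and M. Gentzkow (2011), "Bayesian persuasion," *American Economic Review* 101.

Kwapień, S. and W. Woyczyński (1992), *Random Series and Stochastic Integrals: Single and Multiple*, Birkhäuser.

Le Cam, L. (1986), *Asymptotic Methods in Statistical Decision Theory*, Springer.

Levy, G. and R. Razin, "A simple Bayesian heuristic for social learning and groupthink," working paper, LSE.

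Levy, G. and R. Razin (2018), "Information diffusion in networks with the Bayesian Peer Influence heuristic," *Games and Economic Behavior* 109, 262–270.

Levy, G. and R. Razin (2022), "Combining forecasts in the presence of ambiguity over correlation structures," *Journal of Economic Theory* 199.

Namioka, I. and R. Phelps (1969), "Tensor products of compact convex sets," *Pacific Journal of Mathematics* 31.

de Oliveira, H., Y. Ishii and X. Lin (2021), "Robust aggregation of correlated information," arXiv:2106.00088.

Palazuelos, C. and T. Vidick (2016), "Survey on nonlocal games and operator space theory," *Journal of Mathematical Physics* 57.

Popescu, S. and D. Rohrlich (1994), "Quantum nonlocality as an axiom," *Foundations of Physics* 24.

Sobel, J. (2014), "On the relationship between individual and group decisions," *Theoretical Economics* 9.

Zhang, H. (2004), "The optimality of naive Bayes," *Proceedings of FLAIRS*.
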